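# Sharp Limits on the Robustness of Uniquely Defined Monotone M-estimators of Covariance Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance structure can be fitted robustly by solving an M-estimating equation directly for its parameters. Without a structure, suitable monotone weights give both a unique solution and a bounded influence function. We determine how much of this survives when a structure is imposed and the center is held fixed. To each smooth, connected, scale invariant structure that is closed in the positive definite cone we attach an index β. If a monotone direct M-estimator is unique for every regular sample, its influence function grows at least like $d^{2\beta}$ in the Mahalanobis distance $d$. When β is finite, an explicit weight function attains this rate. The bound also holds if the estimator is defined by global minimization. Bounded influence is possible exactly for totally geodesic structures.

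The least rate of growth is then calculated for several models with $p$ variables. It is $d^{1-1/k}$ for a decomposable graphical model, where $k$ is the largest number of cliques in a connected component. It is $d^{1-1/(p-1)}$ for the AR(1) structure, and $d$ for a recursive path model with uncorrelated errors in which some variable has two nonadjacent parents. For nondecomposable graphs it lies between $d$ and $d^{2-4/p}$, and balanced complete bipartite graphs attain the upper value.

KEY WORDS: Influence function; Multiple roots; Geodesic convexity; Graphical models; Path analysis; Two-stage estimators.

## 1 Introduction

Normal theory estimators of a covariance structure have quadratic influence functions. Yuan and Bentler (1995) proposed two remedies. The direct method puts a weight function into the estimating equation of the structured model. The two-stage method fits the structure to a robust estimator of the unstructured covariance matrix. They showed that the two methods have the same asymptotic efficiency at elliptical distributions for a wide class of structures, including AR(1). They also noted that the direct equation may have several roots, and they assumed that a consistent one had been found. This paper asks whether a better weight function can remove that assumption, and how much robustness must be given up in return.

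For an unstructured matrix, nothing need be given up. Maronna (1976) and Kent and Tyler (1991) proved uniqueness for weights with bounded influence. The reason is geodesic convexity of the objective function (Auderset, Mazza and Ruh 2005; Wiesel 2012; Dümbgen and Tyler 2016). The same reason applies to totally geodesic structures such as Kronecker products (Soloveychik and Trushin 2016).

Less is known for other structures. The closest result we know of is due to Zhang, Wiesel and Greco (2013). For decomposable graphical models they obtained convexity in a Cholesky factor, using losses whose influence grows at least linearly. Finegold and Drton (2011) fitted graphical models with multivariate t weights. Vogel and Tyler (2014) proved the asymptotic equivalence of direct and plug-in M-estimators for arbitrary graphs, and left the uniqueness of the direct estimator open.

We obtain matching lower and upper bounds on the growth of the influence function. They concern monotone weights, a fixed center, and smooth, connected, closed, scale invariant structures. In particular, t and Huber weights fail to give uniqueness for every graph that is not a disjoint union of complete graphs. The linear rate of Zhang et al. can be improved for every decomposable graph, by an amount that we determine exactly. No other graph allows a rate below linear.

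For matrices we write $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. The coordinate vectors are $e_i$, and $\mathbf 1$ is a vector of ones. Throughout, $K=\Sigma^{-1}$. For an index set $C$, $\Sigma_C$ is the principal submatrix, and $[\Sigma_C^{-1}]$ is its inverse padded with zeros to order $p$.

Section 2 defines the index and gives the general bounds. Section 3 treats the extreme values of the index. Sections 4 and 5 calculate it for graphical models, path models and the AR(1) structure. Section 6 gives a numerical example. The proofs are in the appendix.

## 2 Uniqueness of the direct M-estimator

### 2.1 The index of a structure

Let $x_1,\ldots,x_n$ be observations in $\mathbb R^p$, $p\ge2$, measured from a fixed center. Let $\mathcal M$ be the set of covariance matrices allowed by the model, let $\mathcal K$ be the set of their inverses, and let $T_K$ be the tangent space of $\mathcal K$ at $K$. Given a weight function $u=\rho'$, put $d_i^2=x_i^TKx_i$ and

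$$L(K)=\frac1n\sum_{i=1}^n\rho(d_i^2)-\log\det K. \tag{2.1}$$

The critical points of $L$ on $\mathcal K$ are the roots of

$$\Big\langle V,\ \frac1n\sum_{i=1}^nu(d_i^2)x_ix_i^T-\Sigma\Big\rangle=0\quad\text{for all }V\in T_K. \tag{2.2}$$

This is equation (2.7) of Yuan and Bentler (1995). Write

$$\psi(s)=su(s),\qquad \eta(s)=s\psi'(s)/\psi(s).$$

**Assumptions 2:**

2.1. $\mathcal M$ is a connected, smooth, embedded submanifold of the positive definite matrices, and $c\Sigma\in\mathcal M$ whenever $\Sigma\in\mathcal M$ and $c>0$.

2.2. $\mathcal M$ is closed relative to the set of positive definite matrices.

2.3. $\psi$ is continuous and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $\sup\psi>p$. On $(0,\infty)$ it is positive, and it is continuously differentiable except at finitely many points.

Assumption 2.3 covers the normal, multivariate t and Huber weights. We call a sample *regular* if its empirical distribution is an average of uniform distributions on bases of $\mathbb R^p$. A sample with $n\ge p$ in which every $p$ observations are linearly independent is regular. So is a union of bases.

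Suppose that the expected derivative of the estimating function is nonsingular. Then the influence function is a nonsingular linear transform of the contribution of one observation to (2.2). That contribution is $O(1+\psi(d^2))$, and for $V=K$ it equals $\psi(d^2)-p$. Hence the influence function has exact order $\psi(d^2)$ as $d\to\infty$.

A *design* at $K\in\mathcal K$ is a finite list of nonzero vectors $y_i$ such that $S=\sum_i y_iy_i^T$ satisfies $S-\Sigma\perp T_K$. Given a design and a curve in $\mathcal K$ through $K$, with velocity $V$ and acceleration $W$, define

$$N=\mathrm{tr}\{(\Sigma V)^2\}+\langle W,S-\Sigma\rangle,\qquad D=\sum_i\frac{(y_i^TVy_i)^2}{y_i^TKy_i}. \tag{2.3}$$

Two curves with the same velocity have accelerations that differ by a tangent vector, so $N$ depends on the curve only through $V$. Apart from a constant factor, $N$ is the normal theory observed information, written as expected information plus a curvature term as in Efron (1975). The quantity $D$ measures how much of it downweighting can remove. The *index* of the structure is

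$$\beta=\inf\{b\ge0:\ N\ge(1-b)D\ \text{ for all }K\text{, all designs and all curves}\}, \tag{2.4}$$

with $\inf\emptyset=\infty$. It does not involve the weight function.

### 2.2 The bounds

The first theorem gives a sufficient condition for uniqueness.

**Theorem 2.1.** *Under assumptions 2.1 to 2.3, suppose that ψ is continuously differentiable on $(0,\infty)$ and $\eta(s)>\beta$ for all $s>0$. Then for every regular sample (2.2) has exactly one root, and this root minimizes $L$ on $\mathcal K$.*

The second theorem shows that β cannot be replaced by a smaller number.

**Theorem 2.2.** *Under assumptions 2.1 and 2.3, suppose that $\psi(s)>p$ and $\eta(s)<\beta$ at some point $s$ near which ψ is continuously differentiable.*

*(a) There is a sample with positive case weights, spanning $\mathbb R^p$, for which (2.2) has at least two roots.*

*If assumption 2.2 also holds, then the following are true without case weights.*

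*(b) For every sufficiently large $n$, there is a nonempty open set of regular samples of size $n$ for which (2.2) has at least two roots.*

*(c) There is a regular sample for which $L$ has at least two global minimizers on $\mathcal K$.*

By (b), multiple roots have positive probability under any distribution with a positive density. By (c), choosing the root with the best objective value does not restore uniqueness. Multiple roots also occur when the mean is estimated simultaneously. Indeed, adjoining the points $-x_i$ leaves (2.2) unchanged and makes zero a solution of the location equation for every Σ.

Together the two theorems give the least possible growth of the influence function.

**Corollary 2.1.** *Under assumptions 2.1 to 2.3, if $L$ has a unique global minimizer for every regular sample, then $\beta<\infty$ and*

$$\liminf_{d\to\infty}\psi(d^2)/d^{2\beta}>0.$$

*Conversely, if $\beta<\infty$ and $c>p$, the weight $u(s)=cs^\beta/(1+s)$ gives exactly one root for every regular sample, and $\psi(d^2)\sim cd^{2\beta}$.*

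When $\beta<1$, the decreasing weight $u(s)=c(1+s)^{\beta-1}$ serves equally well.

If $\beta>0$, uniqueness forces ψ to be unbounded, and one outlier then causes breakdown. Taking $V=K$ in (2.2) gives $\sum\psi(d_i^2)=np$. So $d_1$ stays bounded as $|x_1|\to\infty$, and the largest eigenvalue of the fitted Σ diverges.

## 3 Structures with index zero or infinity

A structure is *totally geodesic* if $W-V\Sigma V\in T_K$ for every curve in $\mathcal K$. This says that its second fundamental form vanishes in the affine invariant metric.

**Theorem 3.1.** *Under assumption 2.1:*

*(a) $\beta=0$ if and only if the structure is totally geodesic.*

*(b) Either $\beta\le1$ or $\beta=\infty$.*

*(c) If $\Sigma+I\in\mathcal M$ for all $\Sigma\in\mathcal M$, and $\mathcal M$ is not an open subset of a linear space, then $\beta=\infty$.*

The "if" part of (a) is the known geodesic convexity argument. The converse shows that, under Assumptions 2, this argument already covers every structure for which uniqueness and bounded influence are compatible.

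A linear covariance structure containing $I$ is totally geodesic exactly when its span is closed under squaring. These are the Jordan algebra models of Jensen (1988). Compound symmetry is one of them. The Toeplitz structure with $p\ge3$ is not, because the square of $e_1e_p^T+e_pe_1^T$ is not Toeplitz.

Part (c) applies to the two-factor model in the example of Yuan and Bentler (1995), with positive loadings and unique variances and a factor correlation in $(0,1)$. This model is not closed, so only part (a) of Theorem 2.2 applies. It shows that every weight function satisfying assumption 2.3 has multiple roots for some weighted sample.

## 4 Graphical models

The graphical model of an undirected graph on $\{1,\ldots,p\}$ requires $K_{ij}=0$ whenever distinct $i$ and $j$ are not adjacent. It satisfies assumptions 2.1 and 2.2. A clique is a maximal complete set of vertices. A graph is decomposable if it has no chordless cycle of length four or more.

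**Theorem 4.1.** *For a decomposable graph, let $k$ be the largest number of cliques in a connected component. Then*

$$\beta=\frac{k-1}{2k}.$$

The least growth is therefore $d^{1-1/k}$. It depends neither on the sizes of the cliques nor on how they overlap. A single missing edge in an otherwise complete graph with $p\ge3$ already forces growth like $\sqrt d$.

**Theorem 4.2.** *For a nondecomposable graph,*

$$\frac12\le\beta\le1-\frac2p.$$

*For even $p\ge4$, the complete bipartite graph with parts of equal size attains the upper bound.*

So sublinear influence is compatible with uniqueness if and only if the graph is decomposable. For large balanced complete bipartite graphs, the best exponent is close to the exponent 2 of normal theory.

## 5 Path models and the AR(1) structure

A recursive path model is $X=BX+E$, where $B$ is strictly lower triangular and $\mathrm{var}(E)$ is a free positive diagonal matrix. The entry $B_{ij}$ is free if the path diagram has an arrow from $j$ to $i$, and is zero otherwise. The Cholesky factorization shows that assumptions 2.1 and 2.2 hold.

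If any two parents of the same variable are adjacent, the model is a decomposable graphical model (Wermuth 1980), and Theorem 4.1 applies. The next theorem covers the remaining case.

**Theorem 5.1.** *If some variable of a recursive path model has two nonadjacent parents, then $\beta=1/2$.*

The AR(1) structure is $\Sigma=\theta_1(\theta_2^{|i-j|})$, with $\theta_1>0$ and $|\theta_2|<1$. It also satisfies assumptions 2.1 and 2.2. It is a curved submodel of the graphical model of a chain, so its index needs a separate calculation.

**Theorem 5.2.** *For the AR(1) structure with $p\ge3$,*

$$\beta=\frac{p-2}{2(p-1)}.$$

## 6 An Example

Take $p=5$ and $n=10$. The first five observations are the permutations of $(3,2,2,2,2)$. The other five are obtained from them by changing the signs of the second and fourth coordinates. The sample is a union of two bases, so it is regular. We fit the AR(1) structure with the Cauchy weight $u(s)=6/(1+s)$, one of the six weights used by Yuan and Bentler.

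By symmetry, $L$ is an even function of $\theta_2$. At $\theta=(5,0)$ every $d_i^2$ equals 5, so this point is a root. It is the only root with $\theta_2=0$, since ψ is strictly increasing. Along the curve $\theta_2=\tanh(t/2)$ we find

$$N=2,\qquad D=2(0.72)^2+3(0.8)^2=2.9568,\qquad\eta(5)=1/6.$$

By (A.1) below, the second derivative of $L$ is $2-\frac56(2.9568)=-0.464$. Thus this root is not a minimum. The Cauchy likelihood has at least two global maxima, with autocorrelations of opposite signs.

Here $\beta=3/8$. With $u(s)=\{6/(1+s)\}^{5/8}$, every regular sample has exactly one root, and for these data it is $(5,0)$. The influence function then grows like $d^{3/4}$. No weight satisfying assumption 2.3 gives the same guarantee with slower growth.

## 7 Discussion

The direct and two-stage methods agree locally but differ globally. For each model of Sections 4 and 5, one may first compute the unstructured M-estimator with t weights and then fit the structure by normal theory. Theorem 2.1 applies to both stages, so the resulting estimator is unique for every regular sample. Its influence function is bounded, because the second stage is smooth. Unless the structure is totally geodesic, no direct estimator satisfying assumption 2.3 has both properties.

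Our lower bounds concern guarantees over all regular samples. They do not conflict with the existence of a consistent root under a correct model. Our uniqueness results hold the center fixed, and simultaneous estimation of the mean may require faster growth. The exact index of a general nondecomposable graph remains open.

## 8 Appendix

The quantities in (2.3) are invariant under a nonsingular linear change of variables, so we may take $K=I$ when convenient.

At a root of (2.2), the nonzero vectors $y_i=\{u(d_i^2)/n\}^{1/2}x_i$ form a design. Since $su'(s)=\{\eta(s)-1\}u(s)$, the second derivative of $L$ along a curve through the root is

$$L''=N-\sum_i\{1-\eta(d_i^2)\}\frac{(y_i^TVy_i)^2}{y_i^TKy_i}. \tag{A.1}$$

**Lemma A.1.** *Under assumption 2.3, the function $L$ of a regular sample has compact sublevel sets in the positive definite cone. This holds uniformly over samples formed from a compact family of bases.*

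**Proof:** It suffices to bound $L$ from below for a single basis. Let $\kappa_1\ge\cdots\ge\kappa_p$ be the eigenvalues of $K$, and order the basis so that $d_1\ge\cdots\ge d_p$. The span of $x_j,\ldots,x_p$ contains a unit vector $v$ with $v^TKv\ge\kappa_j$. Hence $d_j^2\ge c\kappa_j$, where $pc$ is the smallest eigenvalue of $\sum x_ix_i^T$. Therefore

$$L(K)\ge\sum_j\{\rho(c\kappa_j)/p-\log\kappa_j\}.$$

The derivative of a summand with respect to $\log\kappa_j$ is $\psi(c\kappa_j)/p-1$. So each summand is bounded below and tends to infinity as $\kappa_j\to0$ or $\infty$. ∎

**Lemma A.2.** *Under assumption 2.1, it suffices in (2.4) to consider curves with $\mathrm{tr}(\Sigma V)=0$. If $N<0$ for some design and curve, then $\beta=\infty$.*

**Proof:** If $\mathrm{tr}(\Sigma V)=0$, replacing $K(t)$ by $e^{ct}K(t)$ adds $pc^2$ to both $N$ and $D$. Every curve arises in this way, which proves the first claim.

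It follows that if $N<0$, we may assume $\mathrm{tr}(SV)=\mathrm{tr}(\Sigma V)=0$. The traceless matrix $S^{1/2}VS^{1/2}$ has zero diagonal in some orthonormal basis $f_i$. The nonzero vectors $S^{1/2}f_i$ form a design with the same $N$ and with $D=0$. Thus no $b$ satisfies the inequality in (2.4). ∎

**Proof of Theorem 2.1:** Since $\beta<\infty$, Lemma A.2 gives $N\ge0$ for every design.

Consider a root and a tangent vector $V\ne0$. The matrix $S$ of the corresponding design is positive definite. Hence, for small $\epsilon>0$, $S'=S+\epsilon(S-\Sigma)$ is also the matrix of a design. As $N$ is affine in $S$,

$$(1+\epsilon)N(S)=N(S')+\epsilon\,\mathrm{tr}\{(\Sigma V)^2\}>0.$$

If $D=0$, (A.1) gives $L''=N>0$. If $D>0$, it gives $L''>N-(1-\beta)D\ge0$. Every root is therefore a nondegenerate local minimum.

The last step is the principle of Mäkeläinen, Schmidt and Styan (1981). By Lemma A.1 and assumption 2.2, each trajectory of the negative gradient flow on $\mathcal K$ stays in a compact set, and so converges to one of these minima. The basins of attraction are open and partition the connected set $\mathcal K$. There is thus exactly one root, and it is the global minimizer. ∎

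**Proof of Theorem 2.2:** For a finitely supported distribution $P$, put

$$L_P(K)=\int\{\rho(x^TKx)-\rho(x^Tx)\}\,dP-\log\det K.$$

For an empirical distribution this differs from (2.1) by a constant. Since $\psi(0)=0$, the integrand and its derivative in $K$ extend continuously by zero to $x=0$.

Choose a design and a curve with $N<\{1-\eta(s)\}D$, and change variables so that $K=I$. Then $\sum|y_i|^2=p$. Let $P_1$ put mass $|y_i|^2/\psi(s)$ at $\sqrt s\,y_i/|y_i|$, and the remaining mass $1-p/\psi(s)$ at the origin. Then $I$ is a root for $P_1$, and by (A.1) the Hessian there has a negative eigenvalue.

By assumption 2.3 there is a point $s_0$, near which ψ is continuously differentiable, with $\psi(s_0)>p$ and $\eta(s_0)>0$. Construct $P_0$ in the same way from $s_0$ and the vectors $e_i$, $e_i\pm e_j$, scaled so that $S=I$. For this design, $D\le\sum|Vy_i|^2=\|V\|^2=N$ for every symmetric $V$. Hence $I$ is a nondegenerate local minimum of $L_{P_0}$ in the whole positive definite cone.

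Fix $t_1<1$ such that, for $P^*=(1-t_1)P_0+t_1P_1$, the Hessian on $\mathcal K$ at $I$ is nonsingular and has a negative eigenvalue. This is possible because its determinant is a nonzero polynomial in $t_1$. Fix also $K^*\in\mathcal K$ with $L_{P^*}(K^*)<0$.

*(a)* We use the variational bifurcation argument of Krasnosel'skii (1964). For small ε, the component of $\{K\in\mathcal K:L_{P_0}(K)\le\epsilon\}$ containing $I$ is compact, and $\nabla L_{P_0}$ vanishes on it only at $I$. A minimizer $K'$ of $L_{P^*}$ on this set differs from $I$. It satisfies

$$\nabla L_{P^*}(K')+\nu\nabla L_{P_0}(K')=0$$

for some $\nu\ge0$. Both $I$ and $K'$ are roots for $(P^*+\nu P_0)/(1+\nu)$.

*(b)* Take a closed coordinate ball $U\subset\mathcal K$ about $I$ that contains no other root for $P^*$ and on which $L_{P^*}>L_{P^*}(K^*)$. Round the masses of $P^*$ to multiples of $1/n$, and move the observations slightly into general position. For large $n$ this gives a nonempty open set of regular samples whose objectives are as close as we please to $L_{P^*}$, in $C^1(U)$ and at $K^*$.

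The gradient of $L_{P^*}$ has degree $\pm1$ on $U$, so each of these samples has a root in $U$. The objective is larger at that root than at $K^*$. A global minimizer exists by Lemma A.1 and assumption 2.2, and it is a second root.

*(c)* The matrices $xx^T$ at the atoms of $P_0$ span the symmetric matrices, and the origin is an atom. We can therefore choose signed measures $Q_a$ on these atoms, linear in $a\in T_I$ and of total mass zero, such that $\nabla L_{P_0+Q_a}(I)=a$. Consider

$$P_{t,a}=(1-t)(P_0+Q_a)+tP_1,\qquad0\le t\le t_1,\quad|a|\le r.$$

For small $r$ these are probability distributions with the following properties.

1. If $|a|=r$, the gradient at $I$ is $(1-t)a\ne0$.
2. If $t=t_1$, the objective is negative at $K^*$.
3. If $t=0$, the objective is positive on a fixed small geodesic sphere about $I$ in the positive definite cone. Inside the sphere it has a unique minimizer on $\mathcal K$. In local coordinates this minimizer is $-H_0^{-1}a+o(|a|)$, where $H_0$ is the Hessian for $P_0$.

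We next approximate this family by a continuous family of regular samples. Let $w_0,\ldots,w_J$ be the masses of $P_{t,a}$ on the fixed set of atoms. For the $j$th atom, choose a positively oriented basis $\Gamma(j)$ whose vectors all lie within δ of it. Join these bases by a continuous path Γ of bases on $[0,J]$. Let $\phi(v)=\min\{1,\max(0,v)\}$, and form the sample consisting of the $M$ bases

$$\Gamma\Big(\sum_{j=0}^{J-1}\phi\{i-M(w_0+\cdots+w_j)\}\Big),\qquad i=1,\ldots,M.$$

The argument of Γ equals $j$ for $Mw_j+O(1)$ values of $i$, and it is a noninteger for at most $J$ values. Taking δ small and then $M$ large, the sample objectives approximate $L_{P_{t,a}}$ in $C^1$ on compact sets, uniformly in $(t,a)$.

Suppose that each of these samples has a unique global minimizer $\hat K(t,a)$. By Lemma A.1 and assumption 2.2, $\hat K$ is continuous. By properties 1 and 2, it avoids $I$ when $|a|=r$ and when $t=t_1$.

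Each sample objective is convex along the geodesics $v\mapsto e^{vV}$, because $\rho(e^v)$ is convex and increasing and $\log(x^Te^{vV}x)$ is convex. For $t=0$ the objective is zero at $I$ and positive on the sphere of property 3, so it is positive outside that sphere. Hence $\hat K(0,a)$ is uniformly close to the minimizer in property 3. For small $r$ and a close enough approximation, $\hat K(0,\cdot)$ thus has degree $\pm1$ about $I$.

It follows that $\hat K(0,\cdot)$ represents a generator of the relative homology group $H_q(\mathcal K,\mathcal K\setminus\{I\})\cong\mathbb Z$, where $q=\dim\mathcal K$. But it is homotopic, as a map of pairs, to $\hat K(t_1,\cdot)$, which avoids $I$ and represents zero. This is a contradiction. ∎

**Proof of Corollary 2.1:** By Theorem 2.2(c), $\eta(s)\ge\beta$ for all large $s$. So β is finite and $\psi(s)/s^\beta$ is eventually nondecreasing. The stated weight has $\eta(s)=\beta+1/(1+s)$, and Theorem 2.1 applies. ∎

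**Proof of Theorem 3.1:** *(a)* Take $K=I$, and let $Z$ be the component of $W-V^2$ orthogonal to $T_I$. Then

$$N-D=\langle Z,S-I\rangle+\sum_i\Big\{|Vy_i|^2-\frac{(y_i^TVy_i)^2}{|y_i|^2}\Big\}.$$

Each summand is nonnegative and vanishes when $y_i$ is an eigenvector of $V$. If $Z=0$ for every curve, it follows that $\beta=0$.

If $Z\ne0$, let $f_i$ be an orthonormal eigenbasis of $V$, and put $y_i=(I-\epsilon Z)^{1/2}f_i$. This is a design with $S=I-\epsilon Z$. Each summand is $O(\epsilon^2)$, so $N-D=-\epsilon\|Z\|^2+O(\epsilon^2)<0$ for small $\epsilon>0$. Hence $\beta>0$.

*(b)* If $N\ge0$ always, then $\beta\le1$. Otherwise Lemma A.2 gives $\beta=\infty$.

*(c)* A connected submanifold whose Euclidean second fundamental form vanishes is open in an affine space, and for a cone this space is linear. So some curve $\Sigma(t)$ in $\mathcal M$ has an acceleration at $t=0$ with Euclidean normal component $Z\ne0$.

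The curve $I+\epsilon\Sigma(t)$ also lies in $\mathcal M$. The tangent space of $\mathcal M$ at $\Sigma_\epsilon=I+\epsilon\Sigma(0)$ equals that at $\Sigma(0)$. Thus, for a small fixed $\delta>0$ and all small ε, the matrix $S=\Sigma_\epsilon+\delta\Sigma_\epsilon Z\Sigma_\epsilon$ comes from a design. Substitution in (2.3) gives $N=-\delta\epsilon\|Z\|^2+O(\epsilon^2)<0$, and Lemma A.2 applies. ∎

In a graphical model we use straight lines in $\mathcal K$, so that $N=\mathrm{tr}\{(\Sigma V)^2\}$. The design condition says that $S$ agrees with Σ on the diagonal and on the edges. The index of a graph is at least that of any induced subgraph: extend $K$ by an identity block, extend $V$ by zeros, and add the remaining coordinate vectors to the design.

**Proof of Theorem 4.1:** We use the following facts from Lauritzen (1996, Chapters 2 and 5). The cliques can be ordered so that each separator $B_j=C_j\cap\bigcup_{i<j}C_i$, $j>1$, lies in one earlier clique. Any prescribed clique may come first in its component. Each $B_j$ is a proper subset of $C_j$, and is empty exactly for the first clique of a component. If all $S_{C_j}$ are positive definite, there is a unique Σ in the model with $\Sigma_{C_j}=S_{C_j}$ for all $j$. Every Σ in the model satisfies

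$$K=\sum_j\big([\Sigma_{C_j}^{-1}]-[\Sigma_{B_j}^{-1}]\big). \tag{A.2}$$

Replace $y_i$ by $\Sigma^{-1/2}y_i$ and $V$ by $\Sigma^{1/2}V\Sigma^{1/2}$, and let $T$ be the transformed tangent space. The matrices $P_A=\Sigma^{1/2}[\Sigma_A^{-1}]\Sigma^{1/2}$ are orthogonal projections, and so are $Q_j=P_{C_j}-P_{B_j}$. By (A.2), $\sum Q_j=I$. Define

$$\Pi H=\sum_j(P_{C_j}HP_{C_j}-P_{B_j}HP_{B_j})$$

for symmetric $H$. This map is self-adjoint and has its range in $T$. Differentiating (A.2) along the model shows that it is the identity on $T$. So Π is the orthogonal projection onto $T$, and

$$\begin{aligned}\|\Pi H\|^2&=\sum_j\big(\|P_{C_j}HP_{C_j}\|^2-\|P_{B_j}HP_{B_j}\|^2\big)\\&=\sum_j\big(2\|P_{C_j}HQ_j\|^2-\|Q_jHQ_j\|^2\big).\end{aligned} \tag{A.3}$$

*Upper bound.* Let $Y$ have rows $y_i^T$. Put $h_i=y_i^TVy_i/|y_i|^2$ and $H=Y^T\mathrm{diag}(h)Y$. Then

$$D=\sum_ih_i^2|y_i|^2=\langle V,\Pi H\rangle.$$

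The design condition gives $P_CY^TYP_C=P_C$ for each clique, so $YP_C$ has operator norm one. Hence

$$\sum_j\|P_{C_j}HQ_j\|^2\le\sum_j\|\mathrm{diag}(h)YQ_j\|^2=D.$$

We now choose the ordering according to $H$: in each component, start with the clique that maximizes $\|P_CHP_C\|$. For these starting cliques $Q_j=P_{C_j}$, and therefore

$$\sum_j\|Q_jHQ_j\|^2\ge\frac1k\sum_j\|P_{C_j}HP_{C_j}\|^2\ge\frac1k\|\Pi H\|^2.$$

By (A.3), $(1+1/k)\|\Pi H\|^2\le2D$. Since also $D^2\le N\|\Pi H\|^2$, we obtain $N\ge\frac{k+1}{2k}D$. Thus $\beta\le(k-1)/(2k)$.

*Lower bound.* We may assume that the graph is connected and $k\ge2$. For any design and any real numbers $h_i$, put $H=\sum h_iy_iy_i^T$ and $V=\Pi H$. Then $N=\sum h_iy_i^TVy_i$. If $V\ne0$, the Cauchy–Schwarz inequality gives

$$\frac DN\ge\frac{\|\Pi H\|^2}{\sum h_i^2|y_i|^2}. \tag{A.4}$$

We construct the design in the original coordinates. Every clique has at least two vertices, so we can choose $c_j\in\mathbb R^p$ with support exactly $C_j$ and $c_j^T\mathbf 1=0$. Each clique in the ordering contains a new vertex. Hence the equations $c_j^Tb=1$, $j=1,\ldots,k$, can be solved successively for a vector $b$.

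Let the columns of $F$ be a basis of $\{x:c_j^Tx=0\text{ for all }j\}$. Start the ordering at $C_j$ and extend a vector one clique at a time. This shows that the restrictions of these columns to $C_j$ span the whole hyperplane orthogonal to $c_j$. Their restrictions to any proper subset $B$ of $C_j$ therefore span $\mathbb R^B$.

Take as design the columns of $F$, with $h=0$, and the two vectors $(\mathbf 1/\epsilon\pm\epsilon b)/\sqrt2$, with $h=\pm1$. Writing $U=(\mathbf 1/\epsilon,\ \epsilon b)$, we have $S=FF^T+UU^T$. Its clique submatrices are positive definite, so it is a design at the Σ they determine.

For a clique or a nonempty separator $A$, let $G_A=U^T[S_A^{-1}]U$. Then $0\preceq G_A\preceq I_2$. As $\epsilon\to0$:

- $(G_A)_{11}=\alpha/(\alpha+\epsilon^2)\to1$, because $\alpha=\mathbf 1^T\{(FF^T+\epsilon^2bb^T)_A\}^{-1}\mathbf 1$ is bounded away from zero. This forces $(G_A)_{12}\to0$.
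- For a clique, $(G_{C_j})_{22}\ge(\epsilon c_j^Tb)^2/(c_j^TSc_j)=1$.
- For a separator, $(G_{B_j})_{22}=O(\epsilon^2)$, because $(FF^T)_{B_j}$ is positive definite.

So $G_A\to I_2$ for the $k$ cliques, and $G_A\to\mathrm{diag}(1,0)$ for the $k-1$ nonempty separators.

By (A.2), the denominator on the right of (A.4) is $\sum_j(\mathrm{tr}\,G_{C_j}-\mathrm{tr}\,G_{B_j})$, which tends to $k+1$. Let $J$ be the $2\times2$ matrix that exchanges the coordinates. Then $\|P_AHP_A\|^2=\mathrm{tr}\{(G_AJ)^2\}$, so by (A.3) the numerator tends to $2k$. Thus $\beta\ge1-(k+1)/(2k)$. ∎

**Proof of Theorem 4.2:** For the upper bound, take $K=I$ and, by Lemma A.2, $\mathrm{tr}\,V=0$. Let $-a$ and $b$ be the extreme eigenvalues of $V$. The numbers $h_i=y_i^TVy_i/|y_i|^2$ lie in $[-a,b]$, and

$$\sum|y_i|^2=p,\qquad\sum h_i|y_i|^2=0.$$

Summing $(h_i+a)(b-h_i)|y_i|^2\ge0$ gives $D\le pab\le pN/2$.

Next consider a bipartite graph on $\ell$ vertices, all of degree $m$. Let χ be the vector of signs that labels its two parts. Take $K=I$, let $V$ be the adjacency matrix, and use the design $\mathbf 1/\sqrt2$, $\chi/\sqrt2$. Then $N=m\ell$ and $D=m^2\ell$, so $\beta\ge1-1/m$. This settles the complete bipartite graph, and gives $\beta\ge1/2$ for even cycles.

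For an odd cycle with vertices $0,1,\ldots,\ell$, where $\ell\ge4$ is even, change coordinates by $x_0=x_\ell+\epsilon\xi$. The quadratic forms of the model are then spanned by

$$x_i^2\ (1\le i\le\ell),\qquad x_ix_{i+1}\ (1\le i<\ell),\qquad\xi^2,\qquad\xi x_\ell,\qquad x_1(x_\ell+\epsilon\xi).$$

In the new coordinates take $K=I$. Use the design of the even cycle together with the unit vector for ξ, and let $V$ be the form $2\sum_{i=1}^{\ell-1}x_ix_{i+1}+2x_1(x_\ell+\epsilon\xi)$. Then $N=2\ell+2\epsilon^2$ and $D=4\ell$. Letting $\epsilon\to0$ gives $\beta\ge1/2$.

Every nondecomposable graph contains one of these cycles as an induced subgraph. ∎

**Proof of Theorem 5.1:** The upper bound follows the Cholesky argument of Zhang et al. (2013). The factors $R$ in $K=R^TR$ range over an open subset of a linear space of triangular matrices. After a change of variables it suffices to use curves $(I+tA)^T(I+tA)$ with $A$ triangular. For these, $V=A+A^T$ and $W=2A^TA$, so

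$$N=2\,\mathrm{tr}(A^2)+2\sum_i|Ay_i|^2\ge2\sum_i\frac{(y_i^TAy_i)^2}{|y_i|^2}=\frac D2.$$

For the lower bound, label the nonadjacent parents 1 and 2, and their child 3. Let $f_\pm=(e_1\pm e_2)/\sqrt2$, $K=I$ and $A=e_3f_-^T$. The vectors

$$(e_3\pm\epsilon f_-)/\sqrt2,\qquad(2-\epsilon^2)^{1/2}f_+,\qquad e_4,\ldots,e_p$$

form a design, because $S-I$ is nonzero only in positions $(1,2)$ and $(2,1)$. They give $N=2\epsilon^2$ and $D=4\epsilon^2/(1+\epsilon^2)$. Thus $N/D\to1/2$ as $\epsilon\to0$. ∎

**Proof of Theorem 5.2:** Put $k=p-1$ and $\tau=k/p$. By scale invariance take $\theta_1=1$, and write $\theta_2=r=\tanh(t/2)$ and $\omega=1-r^2$. For a vector $z$,

$$z^TKz=e^tq_++q_0+e^{-t}q_-,\qquad q_\pm=\frac14\sum_{j=1}^k(z_{j+1}\mp z_j)^2,\qquad q_0=\frac{z_1^2+z_p^2}2.$$

The first two derivatives of $\log\det K=2k\log\cosh(t/2)$ are $kr$ and $k\omega/2$.

Let $V$ and $W$ be the first two derivatives of $K$ in $t$, and define

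$$h=\frac{z^TVz}{z^TKz},\qquad w=\frac{z^TWz}{z^TKz}.$$

Then $|h|\le w\le1$. Given a design, let E denote the average that gives $z=y_i$ probability $y_i^TKy_i/p$. The design condition gives $\mathrm Eh=\tau r$. After the trace of $V$ is removed as in Lemma A.2,

$$N/p=\mathrm Ew-\tau\omega/2-\tau^2r^2,\qquad D/p=\mathrm Eh^2-\tau^2r^2.$$

The claimed index is $1-1/(2\tau)$. With $\Phi=h^2-2\tau w+\tau^2$, the inequality $N\ge D/(2\tau)$ is equivalent to

$$\mathrm E\Phi\le2\tau^2(1-\tau)r^2. \tag{A.5}$$

At $r=0$, the design $\mathbf 1/\sqrt2$, $(1,-1,1,\ldots)^T/\sqrt2$ has $w=|h|=\tau$. It gives equality in (A.5) with $D>0$, which proves the lower bound. It remains to prove (A.5) for all designs.

Summation by parts gives

$$kq_0-q_+-q_-=\frac12\sum_{j=1}^k(2j-k-1)(z_{j+1}^2-z_j^2).$$

By the Cauchy–Schwarz inequality, $\delta=(kq_0-q_+-q_-)/(k-1)$ therefore satisfies $\delta^2\le4q_+q_-$. Normalize $z^TKz=1$. Then

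$$q_0=1-w,\qquad4q_+q_-=w^2-h^2,\qquad q_++q_-=\{(1+r^2)w-2rh\}/\omega.$$

Put $\kappa=r^2+k\omega$, $g=h-\tau r$ and $\sigma=w+\delta-\tau$. The definition of δ becomes

$$w-\delta-\tau=2rg-\kappa\sigma.$$

This identity, together with $h^2\le w^2-\delta^2$ and $h^2\le w$, gives

$$\Phi\le\sigma(2rg-\kappa\sigma),\qquad\Phi=g^2+\tau(k-1)\omega\sigma-\tau^2\omega,\qquad\Phi\le\tau^2-(2\tau-1)h^2.$$

Let $f=\mathrm E\Phi$, $v=\mathrm Eg^2$ and $m=\mathrm E\sigma$. Take expectations, using $\mathrm Eg=0$ and completing the square in $\sigma-m$ in the first relation. We obtain

$$\kappa f\le r^2v-\kappa^2m^2, \tag{A.6}$$

$$f=v+\tau(k-1)\omega m-\tau^2\omega, \tag{A.7}$$

$$f\le\tau^2-(2\tau-1)(v+\tau^2r^2). \tag{A.8}$$

Suppose first that $k\ge5$. Adding $(2\tau-1)$ times (A.6) to $r^2$ times (A.8) gives

$$\{2\tau r^2+(2\tau-1)k\omega\}f\le\tau^2r^2\{2(1-\tau)r^2+\omega\}.$$

Here $2\tau\ge1$, and $2(1-\tau)(2\tau-1)k=2k(k-1)/(k+1)^2\ge1$. So the braces on the right are at most $2(1-\tau)$ times those on the left, and (A.5) follows.

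Now suppose that $2\le k\le4$. Eliminate $v$ from (A.6) by (A.7), maximize over $m$, and use $\kappa^2\ge4kr^2\omega$. This gives

$$k\omega f\le\tau^2r^2\omega+\frac{\tau^2r^4(k-1)^2\omega^2}{4\kappa^2}\le\tau^2r^2\omega\Big\{1+\frac{(k-1)^2}{16k}\Big\}.$$

Since $k^2-1\le16k$, the last factor in braces is at most $2k/(k+1)$. Hence $f\le2\tau^2r^2/(k+1)$, which is (A.5). ∎
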